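# A Taxonomy of Random Preference Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known classifications of the domains that admit non-dictatorial, unanimous and strategy-proof social choice functions rest on richness conditions. We ask what the classification looks like when the domain consists of $d$ linear orders drawn uniformly at random over $m$ alternatives. All results hold with probability tending to one as $m\to\infty$. First, for all $d\ge 2$ simultaneously, the domain is non-dictatorial if and only if it satisfies the unique seconds property. It becomes dictatorial exactly when every alternative has been drawn twice as a peak. This happens at $d=m\ln m+m\ln\ln m+O(m)$, long before the usual connectedness conditions hold. Second, for each fixed $n$, the threshold for an anonymous, unanimous and strategy-proof $n$-voter function is $d=m^{1/n}$, up to logarithmic factors. Third, between $\sqrt m$ (times a logarithmic factor) and the dictatorship threshold, every unanimous and strategy-proof $n$-voter function gives some voter one of her top $m/d$ alternatives, up to logarithmic factors, at almost all profiles.

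## 1 Introduction

Whether one can escape the Gibbard–Satterthwaite Theorem (Gibbard, 1973; Satterthwaite, 1975) depends on which preferences are admissible. Call a unanimous social choice function a *rule*. Chatterji and Zeng (2023) divide the class of *unidimensional* domains along two lines. The first separates dictatorial from non-dictatorial domains. It is drawn by the *unique seconds property* of Aswal, Chatterji and Sen (2003), which says that some peak is always followed by the same alternative. The second separates the domains that admit an anonymous, tops-only and strategy-proof rule from those that do not. It is drawn by semi-single-peakedness, and it does not depend on the number of voters.

Some hypothesis on the domain is needed for these results. Chatterji and Zeng give non-dictatorial domains without unique seconds that violate one or another of their richness conditions. This leaves open whether their two lines describe preference domains at large, or only a specially structured class. We therefore ask: *where do the two lines fall for a typical domain of a given size?*

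The two lines behave differently. The first survives with no richness condition at all. The second is replaced by a sequence of thresholds, one for each number of voters.

### 1.1 Random domains

We build a domain by drawing preferences over $m$ alternatives one at a time, independently and uniformly. While few have been drawn, there are many alternatives for each preference, and a designer can use them as compromises. Each new preference adds a possible manipulation and removes some of this freedom.

The standard route to dictatorship is to find preferences $(x\,y\cdots)$ and $(y\,x\cdots)$, show that some voter is decisive between $x$ and $y$, and pass this decisiveness along a connected graph of such pairs. A random domain needs at least on the order of $m^{3/2}$ preferences before that graph can be connected. At the size where we prove dictatorship, the graph has only about $\frac12(\ln m)^2$ edges. We therefore argue differently, by studying the sizes of the voters' option sets.

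### 1.2 An outline of the results

All statements hold with probability tending to one as $m\to\infty$.

Theorem 1 shows that, once two preferences have been drawn, the domain is non-dictatorial for exactly as long as it has the unique seconds property. Consequently, for every size $d\ge2$, this property decides the question correctly for almost all $d$-element domains (Corollary 1).

Theorem 2 locates the threshold for an anonymous and strategy-proof $n$-voter rule at $m^{1/n}$, up to logarithmic factors. Below the threshold the rule can be chosen tops-only. Above it, no such rule exists for $n$ or more voters, tops-only or not.

Theorem 3 describes the passage to dictatorship. Once $d$ exceeds $\sqrt m$ by a logarithmic factor, every strategy-proof rule with a fixed number of voters has a dominant voter. At almost all profiles she obtains one of roughly her top $m/d$ alternatives. This order of magnitude is best possible up to logarithmic factors.

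Section 2 sets out the model, and Section 3 introduces random domains. Section 4 states the results. Section 5 discusses related work. The proofs are in the Appendix.

## 2 Preliminaries

Let $A$ be a set of $m\ge3$ alternatives, and write $L=\ln m$. A preference $P$ is a linear order on $A$. Its $k$th ranked alternative is $r_k(P)$, and $r_1(P)$ is its **peak**. We write $\max^P(S)$ for the best element of $S$ under $P$. For real $k>0$, let $T_k(P)$ be the set of alternatives in positions at most $k$.

A **domain** $\mathbb D$ is a set of preferences. It is **minimally rich** if every alternative is the peak of some member. It has the **unique seconds property** if, for some alternative $x$, the set $\{r_2(P):P\in\mathbb D,\ r_1(P)=x\}$ has exactly one element. Two alternatives $x,y$ are **weakly adjacent** if $\mathbb D$ contains preferences of the forms $(x\,y\cdots)$ and $(y\,x\cdots)$.

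### 2.1 Social choice functions

A **social choice function** (SCF) with $n$ voters is a map $f:\mathbb D^n\to A$. It is

- a **rule** if it selects $x$ whenever all peaks equal $x$;
- **strategy-proof** if $f(P_i,P_{-i})$ is weakly better than $f(P_i',P_{-i})$ under $P_i$, for all $i,P_i,P_i',P_{-i}$;
- **anonymous** if it is unchanged by permutations of the voters;
- **tops-only** if it depends only on the peaks;
- a **dictatorship** if it always selects the peak of one fixed voter.

A domain is **dictatorial** if every strategy-proof rule on it with $n\ge2$ voters is a dictatorship. Otherwise it is **non-dictatorial**.

We use two theorems of Aswal, Chatterji and Sen (2003).

**Linked Domain Theorem.** *Suppose the alternatives, at least three in number, can be listed so that the first two are weakly adjacent and each later one is weakly adjacent to two earlier ones. Then the domain is dictatorial.*

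**Ramification Theorem.** *A minimally rich domain is dictatorial if every two-voter, strategy-proof rule on it is a dictatorship.*

### 2.2 Option sets

Following Barberà and Peleg (1990), the **option set** of voter $i$ at $P_{-i}$ is $O_i(P_{-i})=\{f(P_i,P_{-i}):P_i\in\mathbb D\}$. Strategy-proofness says that $f(P_i,P_{-i})=\max^{P_i}(O_i(P_{-i}))$. If $f$ is strategy-proof with range $Y$, then
$$f(P,\dots,P)=\max\nolimits^P(Y).\tag{1}$$
To see this, start from a profile that yields $\max^P(Y)$ and switch the voters to $P$ one at a time.

With two voters we write $R(P)=\{f(P,Q):Q\in\mathbb D\}$ for the **row** of $P$, and $C(Q)=\{f(P,Q):P\in\mathbb D\}$ for the **column** of $Q$. Strategy-proofness then reads
$$f(P,Q)=\max\nolimits^Q(R(P))=\max\nolimits^P(C(Q)).\tag{2}$$
We count rows and columns by the preferences that index them. A **section** of an SCF is the two-voter SCF obtained by fixing the reports of all the other voters. Sections inherit strategy-proofness and anonymity, but not unanimity.

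## 3 Random Domains and Menu Rules

### 3.1 Random domains

Let $\pi_1,\pi_2,\dots$ be independent, uniformly distributed preferences, and put $\mathbb D_d=\{\pi_1,\dots,\pi_d\}$. An event holds **with high probability** (whp) if its probability tends to one as $m\to\infty$. The size $d$ may depend on $m$. Whp the first $m^2$ draws are distinct.

Let $\tau$ be the first $d$ such that every alternative is the peak of at least two of $\pi_1,\dots,\pi_d$. This is a coupon collector's time. Erdős and Rényi (1961) proved that, for every real $c$,
$$\Pr\big[\tau\le m(L+\ln L+c)\big]\longrightarrow \exp(-e^{-c}).\tag{3}$$

**Remark 1.** The expected number of weakly adjacent pairs in $\mathbb D_d$ is at most $d^2/(2m(m-1))$. So if $d=o(m^{3/2})$, then whp the weak adjacency graph is disconnected. In that case the domain is not linked, not circular in the sense of Sato (2010), and not rich in the sense of Roy and Storcken (2019). Path-connectedness, as used by Chatterji and Zeng (2023), requires two preferences that differ only by a swap of the top two alternatives. Whp there is no such pair while $d=o(\sqrt{m!})$.

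### 3.2 Menu rules

**Definition 1.** Assign to each $P\in\mathbb D$ a set $R(P)$ containing $r_1(P)$. The associated **menu rule** is $f(P_1,\dots,P_n)=\max^{P_2}(R(P_1))$.

A menu rule is unanimous, and only voter 1 can have an incentive to misreport. It is therefore strategy-proof if, for all distinct $P,P'\in\mathbb D$,
$$\text{every element of }R(P)\text{ is weakly better under }P\text{ than every element of }R(P').\tag{4}$$

The next fact is a small variation on the construction of Aswal, Chatterji and Sen (2003) for unique seconds. It does not need minimal richness. Its proof is in Appendix D.

**Fact 1.** *If $|\mathbb D|\ge2$ and some alternative is the peak of exactly one member of $\mathbb D$, then $\mathbb D$ has the unique seconds property and is non-dictatorial.*

## 4 Results

### 4.1 Non-dictatorial random domains

Our main result says that a random domain becomes dictatorial as soon as Fact 1 stops applying.

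**Theorem 1.** *With high probability, the following three statements are equivalent for all $d\ge2$ simultaneously:*

1. *$\mathbb D_d$ is a non-dictatorial domain;*
2. *$\mathbb D_d$ has the unique seconds property;*
3. *$d<\tau$.*

The proof is in Appendix D.

The first $d$ distinct draws form a uniformly distributed $d$-element domain. Theorem 1 and (3) therefore give the following.

**Corollary 1.** *As $m\to\infty$, the following two statements hold.*

*(i) Uniformly in $2\le d\le m!$, all but a vanishing proportion of the $d$-element domains either are non-dictatorial and have the unique seconds property, or are dictatorial and lack it.*

*(ii) For each real $c$ and $d=\lfloor m(L+\ln L+c)\rfloor$, the proportion of $d$-element domains that are dictatorial tends to $\exp(-e^{-c})$.*

**Remark 2.** By Fact 1, a minimally rich dictatorial domain has at least $2m$ members. Preferences chosen at random exceed this lower bound only by a factor of about $\frac12\ln m$.

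### 4.2 A classification by anonymity

**Theorem 2.** *Fix $n\ge2$. The following two statements hold.*

*(i) If $d\le m^{1/n}/L$, then whp $\mathbb D_d$ admits an anonymous, tops-only and strategy-proof rule with $n$ voters.*

*(ii) If $d\ge m^{1/n}L^{18}$, then whp $\mathbb D_d$ admits no anonymous and strategy-proof rule with $n$ or more voters.*

The proof is in Appendix E.

The exponent has a simple source. Suppose that every voter has an option set of nearly $d$ alternatives. Then each voter typically ranks the outcome in roughly the top $1/d$ of her preference. The expected number of alternatives that $n$ random preferences all rank this high is about $m/d^n$. The main work is to show that an anonymous rule must have option sets this large.

**Corollary 2.** *Let $d=\lfloor m^\theta\rfloor$, where $0<\theta<1$ and $1/\theta$ is not an integer. Whp, the numbers $n\ge2$ for which $\mathbb D_d$ admits an anonymous and strategy-proof rule are exactly those with $n<1/\theta$.*

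**Remark 3.** Semi-single-peaked preferences admit anonymous and strategy-proof rules for every number of voters (Chatterji, Sanver and Sen, 2013). So for $\theta<1/2$, whp $\mathbb D_d$ admits an anonymous, tops-only and strategy-proof two-voter rule, and yet it is contained in no semi-single-peaked domain. This is consistent with the known necessity theorems, whose richness conditions fail here. In particular, $\mathbb D_d$ is not minimally rich, and the rules we construct mostly select alternatives that are nobody's peak.

### 4.3 A refinement of the classification

For sizes between about $\sqrt m$ and $\tau$, non-dictatorial rules exist but anonymous ones do not. The next theorem measures how unequal the rules must be. Here "almost all profiles" means all but a fraction $\varepsilon_m$ of $\mathbb D_d^n$, where $\varepsilon_m\to0$ depends only on $m$ and $n$.

**Theorem 3.** *Fix $n\ge2$, and let $\sqrt m\,L^{27n}\le d\le 2mL$. Whp the following two statements hold.*

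*(i) Every strategy-proof $n$-voter rule on $\mathbb D_d$ has a voter who ranks the outcome among her top $(m/d)L^{27n}$ alternatives at almost all profiles.*

*(ii) If also $d\le m/L^3$, there is a strategy-proof $n$-voter rule under which every voter ranks the outcome outside her top $m/(2dL^2)$ alternatives at almost all profiles.*

The proof is in Appendix C.

The table summarizes the three theorems for a fixed $n$. The symbol $\lesssim$ hides powers of $\ln m$.

| Size of the domain | Strategy-proof $n$-voter rules (whp) |
|---|---|
| $d\lesssim m^{1/n}$ | an anonymous, tops-only rule exists |
| $m^{1/n}\lesssim d\lesssim m^{1/2}$ | non-dictatorial rules exist, but none is anonymous |
| $m^{1/2}\lesssim d<\tau$ | non-dictatorial rules exist, but every rule has a dominant voter |
| $d\ge\tau$ | every rule is a dictatorship |

## 5 Literature Review and Final Remarks

### 5.1 A review of the literature

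One line of work gives sufficient conditions for dictatorship on sparse domains (Aswal, Chatterji and Sen, 2003; Sato, 2010; Pramanik, 2015). Sanver (2007) and Kruger and Sanver (2018) study when dictatorship passes to larger domains, and Step 5 of Appendix D is an instance of their results. Ozdemir and Sanver (2007) construct very small dictatorial domains for Arrow's problem. Farace (2026) treats domains that contain a shortest path of adjacent swaps between any two of their members.

The results closest to Theorem 1 are those of Roy and Storcken (2019) and Chatterji and Zeng (2023). Each proves the equivalence between non-dictatorship and unique seconds for every domain in a structured class. Theorem 1 proves it for almost every domain of each size. This includes the sizes at which a random domain changes from non-dictatorial to dictatorial, where by Remark 1 neither result applies.

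A second line derives weakenings of single-peakedness from the existence of an anonymous, tops-only and strategy-proof rule (Chatterji, Sanver and Sen, 2013; Chatterji and Massó, 2018; Bonifacio, Massó and Neme, 2023). Theorem 2 determines, up to logarithmic factors, how many preferences can be accommodated when no structure is imposed on them. Its negative part does not assume the tops-only property.

Randomness also appears in the quantitative Gibbard–Satterthwaite theorems (Friedgut et al., 2011; Mossel and Rácz, 2015) and in average-case studies with many alternatives (Lin et al., 2026). There the profile is random. Here the domain is random, the rule may be tailored to it, and strategy-proofness is exact.

Two ideas come from combinatorics. The form of Theorem 1 is modelled on hitting-time theorems for random graphs, such as the fact that the graph becomes connected when its last isolated vertex disappears (Bollobás and Thomason, 1985). Łuczak and Nešetřil (2006) proved an analogous statement for constraint satisfaction: almost all relational structures have no idempotent polymorphisms other than projections. We know of no earlier threshold theorem for strategy-proofness on random domains.

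### 5.2 Final remarks

Our results are asymptotic and concern the uniform distribution. We have not optimized the powers of $\ln m$, and they are too large to give information for moderate $m$. The exact order of the threshold in Theorem 2 remains open. It would also be interesting to sample from a structured domain, such as a semi-hybrid one, and ask how many draws are needed before some voter must dictate on its free zone.

# Appendix

Throughout, $m$ is sufficiently large. In Appendices A and B we fix $\gamma>0$, assume $m^\gamma\le d\le 2mL$, and put
$$\sigma=d/L^{16}.$$
All $o(\cdot)$ terms are uniform over SCFs. Appendix C precedes Appendix D because the proof of Theorem 1 uses Theorem 3.

## A Typical Domains

We list six properties of a $d$-element domain $\mathbb D$. The first five are elementary.

**(T1)** Let $w\ge1$. Given at least $w$ members of $\mathbb D$ and at least $w$ alternatives, one of these members ranks one of these alternatives in position at most $5mL/w$.

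**(T2)** Let $X\subseteq S\subseteq A$ with $S\ne\emptyset$, and let $r\ge1$ be an integer. At most $2dr|X|/|S|+3|S|L$ members have an element of $X$ among their $r$ best elements of $S$.

**(T3)** For all $x\in A$ and $k>0$, at most $2dk/m+3L$ members $P$ have $x\in T_k(P)$.

**(T4)** If $|S|\le d^{1/4}$ and $x,y\in S$ are distinct, some member ranks $x$ first and $y$ second within $S$.

**(T5)** For all distinct $x,y$, at least $2d/5$ members rank $x$ above $y$.

The sixth property is designed for Lemma 3. A **scale** is a number $2^aL^9\le\sigma$, where $a\ge0$ is an integer. There are at most $2L$ scales. Given scales $s$ and $t$, put
$$k=\frac{m}{tL^3},\quad \bar h=\frac{5mL}{s},\quad w=5tL^4,\quad u=\Big\lceil \frac t{L^3}\Big\rceil,\quad j=\lceil tL^5\rceil,\quad \ell=\Big\lceil \frac d{5L^2}\Big\rceil .\tag{5}$$
An **$(s,t)$-frame** is a list $(P^1,R^1),\dots,(P^j,R^j)$. Here each $P^a$ is a member of $\mathbb D$, with repetitions allowed, and each $R^a$ is a nonempty set of fewer than $2s$ alternatives. For a preference $Q$ and a positive integer $h$, define
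$$I_h(Q)=\{a:\max\nolimits^Q(R^a)\in T_h(Q)\setminus T_k(P^a)\},\qquad W_h(Q)=A\setminus\bigcup_{a\in I_h(Q)}T_k(P^a).$$
We say that $Q$ **fits** the frame if, for some $h\le\bar h$,
$$|W_h(Q)|<w\quad\text{and}\quad \big|W_h(Q)\cap\big(T_{\bar h}(Q)\setminus T_h(Q)\big)\big|\ge u .$$

**(T6)** For all scales $s,t$, no $(s,t)$-frame is fitted by $\ell$ members of $\mathbb D$ that do not appear in it.

We call $\mathbb D$ **typical** if it has all six properties. By (T3) with $k=1$, a typical domain has at least $d/(7L)$ distinct peaks.

**Lemma 1.** *Whp $\mathbb D_d$ has $d$ members and is typical.*

*Proof.* The draws are whp distinct, so we may count indices in place of members.

For (T1), it suffices to consider integers $w\le m$. Put $k'=\lfloor5mL/w\rfloor\ge4mL/w$. The claim is trivial if $k'\ge m$. Otherwise, a random preference keeps $w$ given alternatives out of its top $k'$ with probability at most $(1-k'/m)^w\le m^{-4}$. So (T1) fails with probability at most $\sum_{w\ge1}(md)^wm^{-4w}=o(1)$.

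A binomial variable $Z$ with mean at most $\mu$ satisfies $\mathbb E e^Z\le e^{2\mu}$. Hence $\Pr[Z\ge2\mu+b]\le e^{-b}$. For (T2), we may assume $r\le|S|$, and then there are at most $(4m)^v$ triples $(X,S,r)$ with $|S|=v$. Take $\mu=dr|X|/v$ and $b=3vL$, and sum over $v$. For (T3), take $b=3L$ and sum over the $m^2$ choices of $x$ and integer $k\le m$.

Property (T4) fails with probability at most $(m+1)^{d^{1/4}}m^2e^{-\sqrt d}=o(1)$. By Hoeffding's inequality, (T5) fails with probability at most $m^2e^{-d/50}=o(1)$.

For (T6), fix the scales, the indices of the preferences in the frame, and the sets $R^a$. Condition on the preferences in the frame, and let $Q$ be another draw. The ordered list of the top $h$ alternatives of $Q$ determines $I_h(Q)$, and hence $W_h(Q)$. Given this list, any $u$ specified further alternatives all lie in $T_{\bar h}(Q)$ with probability at most $(\bar h/m)^u$. Summing over $h$, we find that $Q$ fits with probability at most
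$$m\Big(\frac{e\,w\,\bar h}{u\,m}\Big)^u\le m\Big(\frac{25eL^8}{s}\Big)^u\le e^{-2u},$$
because $s\ge L^9$ and $u\ge L^6$.

There are at most $\big(d(m+1)^{2s}\big)^j\le e^{3sjL}$ choices of the indices and sets in the frame. There are at most $d^\ell\le e^{u\ell}$ choices of $\ell$ other indices, and these draws are independent. So the failure probability for the pair $(s,t)$ is at most $\exp(3sjL-u\ell)$. Now $3sjL\le4td/L^{10}$, while $u\ell\ge td/(5L^5)$. Summing over the at most $4L^2$ pairs of scales gives $o(1)$. ∎

## B Strategy-proof SCFs on a Typical Domain

In this appendix $\mathbb D$ is typical, and unanimity is not assumed. In Lemmas 2–6, $f$ is a strategy-proof two-voter SCF with range $Y$. Each of these lemmas remains true when rows and columns are exchanged.

A row or column is **tiny** if its size is less than $L^9$, **medium** if its size lies in $[L^9,\sigma]$, and **large** if its size exceeds $\sigma$.

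**Lemma 2.** *Let $|R(P)\cup R(P')|\le d^{1/4}$, $x\in R(P)$ and $y\in R(P')$. If $x$ and $y$ do not both belong to $R(P)\cap R(P')$, then $x\mathrel{P}y$. This also holds if $f$ is defined on a domain containing $\mathbb D$.*

*Proof.* The hypothesis implies $x\neq y$. If $x\notin R(P')$, use (T4) to choose $Q$ that ranks $x$ first and $y$ second within $R(P)\cup R(P')$. Otherwise $y\notin R(P)$, and we choose $Q$ that ranks $y$ first and $x$ second within that set. In both cases (2) gives $f(P,Q)=x$ and $f(P',Q)=y$. Strategy-proofness yields $x\mathrel{P}y$. ∎

The next lemma is the main step. If both voters had option sets of medium size, the first few entries of a column would confine its other entries to a small set. A random preference is very unlikely to rank many elements of such a set highly.

**Lemma 3.** *Either fewer than $2d/L$ rows are medium, or fewer than $2d/L$ columns are medium.*

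*Proof.* Suppose not. By the pigeonhole principle, there are scales $s,t$ and sets $\mathcal S,\mathcal S'\subseteq\mathbb D$, each with at least $d/L^2$ members, such that
$$s\le|R(P)|<2s\quad(P\in\mathcal S),\qquad t\le|C(Q)|<2t\quad(Q\in\mathcal S').$$
Use the parameters (5). Call $P\in\mathcal S$ *good for* $Q$ if $f(P,Q)\in T_{\bar h}(Q)\setminus T_k(P)$.

**Claim 1.** *For at least $d/(2L^2)$ preferences $Q\in\mathcal S'$, at least half of $\mathcal S$ is good for $Q$.*

Fix $P\in\mathcal S$. By (2) and (T1), fewer than $s$ preferences $Q$ have $f(P,Q)\notin T_{\bar h}(Q)$. Hence at most $4s=o(d/L^2)$ preferences $Q$ have this relation with more than a quarter of $\mathcal S$.

Next fix $Q\in\mathcal S'$, and apply (T3) to each element of $C(Q)$. The number of $P$ with $f(P,Q)\in T_k(P)$ is at most $2t(2dk/m+3L)=o(d/L^2)$. The two estimates prove the claim.

Fix one of the preferences $Q$ given by Claim 1. Among the $P$ that are good for $Q$, let $h\le \bar h$ be a median of the position of $f(P,Q)$ in $Q$. Call a good $P$ *early* if this position is at most $h$, and *late* if it is at least $h$. Each kind makes up at least a quarter of $\mathcal S$.

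**Claim 2.** *Draw $j$ members of $\mathcal S$ independently and uniformly. With probability at least $1/2$, the sample contains at least $w$ distinct early preferences, and its late preferences give at least $u+1$ distinct values $f(P,Q)$.*

We have $w=o(d/L^2)$. So until $w$ distinct early preferences have appeared, each draw gives a new one with probability at least $1/5$.

By (2) and (T2) with $S=C(Q)$ and $r=1$, any set of at most $u$ values is attained by at most $2du/t+6tL=o(d/L^2)$ preferences $P$. So until late preferences have given $u+1$ values, each draw gives a new such value with probability at least $1/5$.

The expected number of draws needed for both goals is at most $5(w+u+2)=o(j)$. Markov's inequality proves the claim.

By averaging, some sample $P^1,\dots,P^j$ meets both goals for at least $d/(4L^2)$ preferences $Q$. Since $j=o(d/L^2)$, at least $\ell$ of these lie outside the sample. We show that each of them fits the frame $(P^a,R(P^a))_{a\le j}$.

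If $P^a$ is early, then $a\in I_h(Q)$. There are at least $w$ distinct early preferences in the sample, and $k=5mL/w$. So (T1) gives $|W_h(Q)|<w$.

For $a\in I_h(Q)$, the alternative $f(P^a,Q)=\max^{P^a}(C(Q))$ lies outside $T_k(P^a)$. Hence all of $C(Q)$ lies outside $T_k(P^a)$. It follows that $C(Q)\subseteq W_h(Q)$.

Finally, the $u+1$ values given by late preferences belong to $C(Q)$, and they occupy distinct positions of $Q$ between $h$ and $\bar h$. At least $u$ of them lie in $T_{\bar h}(Q)\setminus T_h(Q)$. So $Q$ fits the frame, and this contradicts (T6). ∎

**Lemma 4.** *If at least $d/L$ rows are tiny and some column has size $t\le\sigma$, then $|Y|<tL^{13}$.*

*Proof.* Let $C(Q)$ be the column, and let $Z$ be the union of the tiny rows. By Lemma 2, each tiny row $R(P)$ consists of the $|R(P)|$ best elements of $Z$ under $P$.

Suppose $|Z|\ge tL^{11}$. Choose $S$ with $C(Q)\cap Z\subseteq S\subseteq Z$ and $|S|=\lceil tL^{11}\rceil$. Whenever $R(P)$ is tiny, $f(P,Q)$ belongs to $C(Q)\cap Z$ and is among the $\lfloor L^9\rfloor$ best elements of $S$ under $P$. Then (T2) gives
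$$d/L\le 2d/L^2+3|S|L=o(d/L),$$
which is impossible. Hence $|Z|<tL^{11}$.

Suppose now that $|Y|\ge tL^{13}$. Choose $S'$ with $Z\subseteq S'\subseteq Y$ and $|S'|=\lceil tL^{13}\rceil$. Whenever $R(P)$ is tiny, (1) gives $\max^P(Y)\in R(P)\subseteq Z$, and so $\max^P(S')\in Z$. Then (T2) gives $d/L\le2d/L^2+3|S'|L=o(d/L)$, which is again impossible. ∎

**Lemma 5.** *Let $0<y\le d/L^3$ and $|Y|\ge y$. Then all but at most $3d/L$ rows have size greater than $y/L^{13}$, or the same is true of the columns.*

*Proof.* Otherwise, more than $3d/L$ rows and more than $3d/L$ columns have size at most $y/L^{13}\le\sigma$. By Lemma 3, on one of the two sides at least $d/L$ of these are tiny. Lemma 4 then gives $|Y|<y$, a contradiction. ∎

**Lemma 6.** *If $f$ is anonymous and $|Y|\ge3$, then all but at most $3d/L$ rows are large.*

*Proof.* Rows and columns coincide, so by Lemma 3 fewer than $2d/L$ rows are medium. Suppose that at least $d/L$ rows are tiny. Applying Lemma 4 to a tiny column gives $|Y|<L^{22}\le d^{1/4}$.

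By (2), $f$ depends only on the restrictions of the preferences to $Y$. By (1) and (2), it selects $x$ whenever both voters rank $x$ first within $Y$. It therefore induces an anonymous and strategy-proof rule on the domain of these restrictions. By (T4), any two elements of $Y$ are weakly adjacent in that domain. This contradicts the Linked Domain Theorem. ∎

**Lemma 7.** *Let $f$ be a strategy-proof $n$-voter SCF, and let $1\le z\le d$. The number of profiles at which every voter's option set has size at least $z$ is at most*
$$nzd^{\,n-1}+m(13dL/z)^n .$$

*Proof.* Put $K=5mL/z$. If $|O_i(P_{-i})|\ge z$, then by (T1) fewer than $z$ preferences $P_i$ have $f(P_i,P_{-i})\notin T_K(P_i)$. This accounts for the first term. At each remaining profile, one alternative lies in $T_K(P_i)$ for all $i$. By (T3), each alternative lies in $T_K(P)$ for at most $10dL/z+3L\le13dL/z$ members $P$. This gives the second term. ∎

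## C Proof of Theorem 3

Let $\mathbb D=\mathbb D_d$ be typical.

**Lemma 8.** *Fix $n\ge1$ and $c\ge3$, and put $c'=c+27(n-1)$. Assume $d\ge\sqrt m\,L^{c'+2}$. Let $f$ be a strategy-proof $n$-voter SCF whose range $Y$ has at least $d/L^c$ elements. Then some voter $i$ has $|O_i(P_{-i})|\ge d/L^{c'}$ for all but an $o(1)$ fraction of the $P_{-i}$.*

*Proof.* We use induction on $n$. For $n=1$, the option set is $Y$ itself.

Let $n\ge2$, and define $g(P,Q)=f(P,\dots,P,Q)$. Changing the first $n-1$ reports one at a time shows that $g$ is strategy-proof. By (1), the range of $g$ contains $X=\{\max^P(Y):P\in\mathbb D\}$.

We claim that $|X|\ge d/L^{c+1}$. Otherwise, choose $S$ with $X\subseteq S\subseteq Y$ and $|S|=\lceil d/L^c\rceil$. Every member of $\mathbb D$ has its best element of $S$ in $X$. Then (T2) gives $d\le2d/L+3|S|L=o(d)$, a contradiction.

Apply Lemma 5 to $g$. A row of $g$ lies in the range of $f$ with voter 1's report fixed. A column of $g$ lies in the range of $f$ with voter $n$'s report fixed. So there is a voter $v\in\{1,n\}$ such that, for all but at most $3d/L$ reports $P_v$, the $(n-1)$-voter SCF $f(P_v,\cdot)$ has at least $d/L^{c+14}$ outcomes.

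Put $z=d/L^{c'-13}$, and note that $c'-13=(c+14)+27(n-2)$. For each such $P_v$, the induction hypothesis gives a voter whose option set has size at least $z$ for all but an $o(1)$ fraction of the remaining reports. One and the same voter $i\ne v$ serves for at least $d/n$ of the reports $P_v$. By Markov's inequality, all but an $o(1)$ fraction of the tuples $P_{-\{i,v\}}$ then have the following property: at least $d/(2n)$ reports $P_v$ give $|O_i(P_{-i})|\ge z$.

Fix such a tuple, and consider the section of voters $i$ and $v$. Its range has at least $z$ elements. Put $z'=z/L^{13}=d/L^{c'}$. By Lemma 5, one of the two voters has an option set larger than $z'$ against all but at most $3d/L$ reports of the other.

Suppose this voter is $v$. Then both option sets have size at least $z'$ at no fewer than $(1-3/L)d^2/(2n)$ profiles of the section. But Lemma 7 bounds the number of these profiles by
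$$2z'd+m(13L^{c'+1})^2=o(d^2).$$
So the voter is $i$, and the induction is complete. ∎

**Proof of Statement (i).** The range of a rule contains all peaks, so it has at least $d/(7L)\ge d/L^3$ elements. Apply Lemma 8 with $c=3$. Some voter $i$ has an option set of size at least $z=d/L^{27n-24}$ for almost all $P_{-i}$. For each such $P_{-i}$, (T1) shows that all but $z=o(d)$ preferences $P_i$ rank the outcome in position at most $5mL/z\le(m/d)L^{27n}$. ∎

**Proof of Statement (ii).** Put $k=\lfloor m/(dL)\rfloor\ge m/(2dL)$. If $T_k(P)$ contains the peak of another member of $\mathbb D$, set $R(P)=\{r_1(P)\}$. Otherwise, let $R(P)$ consist of $r_1(P)$ and all elements of $T_k(P)$ that lie in $T_k(P')$ for no other member $P'$. In the second case, $R(P)\subseteq T_k(P)$, and $T_k(P)$ is disjoint from every other menu. So (4) holds, and the menu rule $f$ is strategy-proof.

For a given draw $P$, the set $T_k(P)$ contains the peak of another draw with probability at most $dk/m\le1/L$. The expected proportion of $T_k(P)$ that is covered by the other sets $T_k(P')$ is also at most $1/L$. So $|R(P)|<k/2$ with probability at most $3/L$. By Markov's inequality, whp all but $o(d)$ menus have at least $k/2$ elements.

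For such a menu, (T2) shows that at most $4d/L+3kL=o(d)$ reports of voter 2 select an element of $T_{k/L}(P)$. So voter 1 ranks the outcome outside her top $k/L$ at almost all profiles.

The outcome always lies in $T_k(P_1)$. For any voter $i\ne1$, (T3) bounds the number of pairs $(P_1,P_i)$ with $T_k(P_1)\cap T_k(P_i)\neq\emptyset$ by $m(4L)^2=o(d^2)$. So voter $i$ ranks the outcome outside her top $k$ at almost all profiles. Since $k/L\ge m/(2dL^2)$, the statement follows. ∎

## D Proofs of Fact 1 and Theorem 1

**Proof of Fact 1.** Let $x$ be the peak of $P^*$ and of no other member. The unique seconds property is immediate.

Let $y$ be the $P^*$-best alternative among those that some member of $\mathbb D$ ranks above $x$. These alternatives include the peaks of all the other members. Set $R(P^*)=\{x,y\}$, and $R(P)=\{r_1(P)\}$ for $P\ne P^*$. Then (4) holds, so the two-voter menu rule $f$ is strategy-proof. If $Q$ ranks $y$ above $x$, then $f(P^*,Q)=y\neq x$ and $f(Q,P^*)=r_1(Q)\ne x$. So neither voter is a dictator. ∎

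We now prove Theorem 1. Put $d_0=\lceil mL\rceil$, $d_1=\lfloor2mL\rfloor$ and $\rho=\lceil L^{54}\rceil$. Whp $d_0\le\tau\le d_1$, the first $d_1$ draws are distinct, and $\mathbb D_{d_0}$ is typical. Properties (T1)–(T6) below refer to $\mathbb D_{d_0}$.

**Step 1.** *Whp, for every $2\le d<\tau$, some alternative is the peak of exactly one member of $\mathbb D_d$.*

Generate the sequence of peaks by independent Poisson processes of rate one, one for each alternative. Let $\alpha_x<\beta_x$ be the first two arrival times of $x$. We must show that the intervals $[\alpha_x,\beta_x)$ cover $[\min_x\alpha_x,\max_x\beta_x)$. Put $t^*=L+\frac12\ln L$. Each of the following holds whp.

- The first alternative to arrive has $\beta_x>m^{-1/4}$.
- Some $x$ has $\alpha_x\le m^{-1/4}$ and $\beta_x>L/2$. Indeed, each $x$ does so independently with probability $m^{-3/4}$.
- Some $x$ has $\alpha_x\le L/2$ and $\beta_x>t^*$. Indeed, each $x$ does so independently with probability $\sqrt L/(2m)$.
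- Every $x$ has $\alpha_x\le t^*$, since $me^{-t^*}\to0$.

The first three items cover all times up to $t^*$. By the fourth, the alternative with the largest $\beta_x$ covers the rest.

By Fact 1, statements 1 and 2 of the theorem both hold for $2\le d<\tau$. It remains to show that both fail for $d\ge\tau$.

**Step 2.** *Whp the following three properties hold.*

**(U1)** No three members of $\mathbb D_{d_1}$ have the same peak and a further common alternative among their top $\rho$.

**(U2)** There are no distinct $x,y$ such that $y\in T_\rho(P)$ for every $P\in\mathbb D_\tau$ with peak $x$.

**(U3)** There is no nonempty set $B\subseteq A$ with $|B|\le19m/20$ such that every $x\in B$ is the peak of some $P\in\mathbb D_{d_1}$ with $T_\rho(P)\subseteq B$.

Property (U1) fails with probability at most $d_1^3\,m^{-2}\,m\,(\rho/m)^3=o(1)$.

Given (U1), property (U2) holds for every $x$ that is a peak at least three times among the first $d_0$ draws. The expected number of other alternatives is $O(L^2)$. For each of these, consider the first two draws with that peak; both belong to $\mathbb D_\tau$. Conditionally on the sequence of peaks, they share a further alternative among their top $\rho$ with probability at most $\rho^2/m$. So (U2) holds whp.

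A violation of (U3) with $|B|=b$ gives $b$ draws whose peaks are distinct and form $B$. Conditionally on these peaks, the $b$ draws satisfy $T_\rho(P)\subseteq B$ independently, each with probability at most $(19/20)^{\rho-1}$. So (U3) fails with probability at most $\sum_{b\ge1}\big(d_1(19/20)^{\rho-1}\big)^b=o(1)$.

By (U2), every alternative is followed by at least two different seconds in $\mathbb D_\tau$. So the unique seconds property fails for all $d\ge\tau$.

Now let $f$ be a strategy-proof two-voter rule on $\mathbb D_\tau$. Its rows and columns are taken over all of $\mathbb D_\tau$. Apply Theorem 3(i) to the restriction of $f$ to $\mathbb D_{d_0}$. After relabelling the voters, $f(P,Q)\in T_\rho(P)$ at almost all $(P,Q)\in\mathbb D_{d_0}^2$.

By unanimity, each row $R(P)$ contains $r_1(P)$. It follows that
$$r_1(P)=r_1(P')\ \text{ and }\ |R(P)|,|R(P')|\le3\rho\quad\Longrightarrow\quad R(P)=R(P').\tag{6}$$
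Indeed, by Lemma 2, an element of $R(P)\setminus R(P')$ would be better under $P$ than the common peak. The reverse inclusion is symmetric.

Let $G$ be the set of alternatives that belong to every column. If $R(P)=\{x\}$ for some $P$, then $x\in G$.

**Step 3.** *We have $|G|\ge m/20$.*

Call $P\in\mathbb D_{d_0}$ *favoured* if $f(P,Q)\in T_\rho(P)$ for at least $0.9\,d_0$ preferences $Q\in\mathbb D_{d_0}$. All but $o(d_0)$ members of $\mathbb D_{d_0}$ are favoured.

A favoured $P$ has $|R(P)|\le3\rho$. Otherwise, choose $S\subseteq R(P)$ of size $3\rho$ containing $X=R(P)\cap T_\rho(P)$. Whenever $f(P,Q)\in X$, we have $\max^Q(S)\in X$. Then (T2) gives $0.9\,d_0\le2d_0/3+9\rho L$, which is false.

Suppose that $x$ is the peak of three favoured preferences. By (6) they have the same row, say $R$. If $R\neq\{x\}$, then by (T5) at least $0.4\,d_0$ preferences $Q\in\mathbb D_{d_0}$ have $\max^Q(R)\ne x$. On the other hand, for all but at most $0.3\,d_0$ preferences $Q\in\mathbb D_{d_0}$, the alternative $\max^Q(R)$ is among the top $\rho$ of all three favoured preferences. Some $Q$ has both properties, and this contradicts (U1). Hence $R=\{x\}$ and $x\in G$.

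Thus at most $2m=o(d_0)$ favoured preferences have their peak outside $G$. By (T3), each alternative is the peak of at most $6L$ members of $\mathbb D_{d_0}$. Therefore $|G|\ge(1-o(1))d_0/(6L)\ge m/20$.

**Step 4.** *We have $G=A$.*

Let $B=A\setminus G$, and take $x\in B$. Suppose that $T_\rho(P)$ meets $G$ for every $P\in\mathbb D_\tau$ with peak $x$. Every column contains $G$, so (2) gives $R(P)\subseteq T_\rho(P)$ for each such $P$. By (6) these rows coincide, and by (U2) they equal $\{x\}$. Then $x\in G$, a contradiction.

So every $x\in B$ is the peak of some $P\in\mathbb D_\tau$ with $T_\rho(P)\subseteq B$. Step 3 and (U3) force $B=\emptyset$. Every column therefore equals $A$, and by (2) voter 1 is a dictator.

**Step 5.** *Every domain $\mathbb D'\supseteq\mathbb D_\tau$ is dictatorial.*

Let $f$ be a strategy-proof two-voter rule on $\mathbb D'$. By Step 4, some voter dictates on $\mathbb D_\tau^2$, say voter 1. Since $\mathbb D_\tau$ is minimally rich, $C(Q)=A$ for every $Q\in\mathbb D_\tau$. Hence $f(P,Q)=r_1(P)$ for all $P\in\mathbb D'$ and $Q\in\mathbb D_\tau$.

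Given $y\ne r_1(P)$, choose $Q\in\mathbb D_\tau$ with peak $y$. Then (2) shows that $y\notin R(P)$. So $R(P)=\{r_1(P)\}$ for all $P\in\mathbb D'$, and voter 1 is a dictator. The Ramification Theorem extends the conclusion to any number of voters. This proves Theorem 1. ∎

## E Proof of Theorem 2

### Proof of Statement (i)

We generate the draws as follows. For each index $p\le d$, choose a peak $t_p$ uniformly and give it the score $\xi_p(t_p)=0$. Give every other alternative $x$ an independent score $\xi_p(x)$, uniform on $(0,1)$. Let $\pi_p$ rank the alternatives by increasing score.

Since $d^2=o(m)$, whp the peaks are distinct, and we condition on such peaks. Every SCF on $\mathbb D_d$ is then tops-only. At least $m/2$ alternatives are not peaks. We identify a preference with its index.

**Case 1: $n=2$.** Put $\eta=1/(dL^{1/4})$ and $K_x=\{p:\xi_p(x)\le\eta\}$. A given pair $\{p,q\}$ lies in $K_x$ for two different peaks $x$ with probability at most $(2\eta+d\eta^2)^2\le9\eta^2$. Since $d^2\eta^2\to0$, whp this happens for no pair.

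A given non-peak $x$ has $K_x=\{p,q\}$ with probability $\eta^2(1-\eta)^{d-2}\ge\eta^2/2$, independently across $x$. Since $m\eta^2\ge L^{3/2}$, whp every pair has such an $x$.

Let $X$ consist of all the peaks, together with one such non-peak for each pair that lies in $K_x$ for no peak $x$. Every pair $\{p,q\}$ then lies in $K_x$ for exactly one $x\in X$. Let $f(p,q)$ be this alternative, and put $f(p,p)=t_p$. This is an anonymous rule.

A voter of type $p$ facing type $p$ obtains her peak. Facing $q\ne p$, she obtains an alternative with score at most $\eta$. Any other outcome $x'$ that she can induce belongs to $X$ and has $q\in K_{x'}$. Hence $p\notin K_{x'}$, which means $\xi_p(x')>\eta$. So $f$ is strategy-proof.

**Case 2: $n\ge3$.** Describe a profile by its multiplicities $\mu=(\mu_p)_{p\le d}$, which sum to $n$. If the support of $\mu$ is $\{p\}$, let the outcome be $x_\mu=t_p$. Otherwise, for each $p$ in the support, put
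$$c_p(\mu)=\begin{cases}\min\{1/(2d),\ \xi_p(t_q)\}&\text{if the support is }\{p,q\},\\ 1/(2d)&\text{if the support has at least three elements.}\end{cases}$$
We look for a non-peak $x_\mu$ such that
$$\frac{n-\mu_p}{n}\,c_p(\mu)<\xi_p(x_\mu)<\frac{n-\mu_p+1}{n}\,c_p(\mu)\ \ \text{if }\mu_p>0,\qquad \xi_p(x_\mu)>\frac1{2d}\ \ \text{if }\mu_p=0.\tag{7}$$

Put $b=1/(d^3L)$. For a given support $\{p,q\}$, the probability that $c_pc_q<b$ is at most $4db+b(1+\ln(1/b))=o(d^{-2})$. So whp $c_pc_q\ge b$ for all pairs. Condition on scores of the peaks for which this holds.

A given non-peak satisfies (7) with probability at least $\frac12\prod_{p:\mu_p>0}(c_p(\mu)/n)$. This is at least $b/(2n^2)$ for a support of size two, and at least $\frac12(2dn)^{-n}$ for a larger support. Since $d^3\le d^n\le m/L^3$, both bounds are at least $\kappa L^2/m$, where $\kappa>0$ depends only on $n$. There are at most $d^n\le m$ vectors $\mu$. So a suitable $x_\mu$ exists for all of them with probability at least $1-me^{-\kappa L^2/2}$.

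The map $\mu\mapsto x_\mu$ is an anonymous rule. To check strategy-proofness, let a voter of type $p$ misreport, changing $\mu$ to $\mu'$. We may assume that the support of $\mu$ has at least two elements.

- Suppose $\mu_p\ge2$. The support of $\mu'$ contains that of $\mu$, so $c_p(\mu')\ge c_p(\mu)$. Since $\mu'_p=\mu_p-1$, condition (7) gives $\xi_p(x_\mu)<\xi_p(x_{\mu'})$.
- Suppose $\mu_p=1$, so that $\xi_p(x_\mu)<c_p(\mu)$ and $\mu'_p=0$. If the support of $\mu'$ has at least two elements, then $\xi_p(x_{\mu'})>1/(2d)\ge c_p(\mu)$. If it is $\{q\}$, then the support of $\mu$ is $\{p,q\}$, and $\xi_p(x_{\mu'})=\xi_p(t_q)\ge c_p(\mu)$.

In no case does the voter gain. ∎

### Proof of Statement (ii)

Restricting a rule to a subdomain preserves anonymity and strategy-proofness. So we may assume that $d=\lceil m^{1/n}L^{18}\rceil$ and that $\mathbb D=\mathbb D_d$ is typical. Suppose that $f$ is an anonymous and strategy-proof rule on $\mathbb D$ with at least $n$ voters.

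**Step 1.** *Some section of $f$ has at least three outcomes.*

Suppose not. Since $f$ is not constant, some option set $O_i(P_{-i})$ has exactly two elements, say $x$ and $y$. Divide the profiles into *classes* according to which voters prefer $x$ to $y$.

For each voter $v\ne i$, the section of $i$ and $v$ through $P_{-i}$ has range $\{x,y\}$. So replacing $P_v$ by a preference that orders $x$ and $y$ in the same way leaves $O_i$ equal to $\{x,y\}$. Repeating this for each $v$ shows that $f$ is constant, with value in $\{x,y\}$, on some class.

Let $f$ be constant, with value in $\{x,y\}$, on one class. Consider a second class that differs from it only in how voter $v$ orders $x$ and $y$. Take a profile $P'$ in the second class, and suppose that $O_v(P'_{-v})$ contains some $z\notin\{x,y\}$. By (T4), voter $v$ has a report that ranks $z$ above both $x$ and $y$ and moves the profile into the first class. With that report she obtains $x$ or $y$, although $z$ is available. This contradicts strategy-proofness.

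So $f$ takes values in $\{x,y\}$ on the second class. It is constant there, since otherwise some voter could change the outcome without changing her ordering of $x$ and $y$. By induction over the classes, the range of $f$ is $\{x,y\}$. But the range contains at least $d/(7L)\ge3$ peaks, a contradiction.

**Step 2.** Take the section found in Step 1, and keep the fixed reports of all but $n-2$ of the other voters. This gives an anonymous and strategy-proof $n$-voter SCF $g$ that has a section with at least three outcomes. By Lemma 6 and anonymity, some option set $O_1(P_2,\dots,P_n)$ of $g$ is large.

Whenever $O_1(P_{-1})$ is large and $v\neq1$, the section of voters 1 and $v$ through $P_{-1}$ has at least three outcomes. By Lemma 6, at least $(1-3/L)d$ choices of $P_v$ then keep $O_1$ large. Replace $P_2,\dots,P_n$ in turn. It follows that $O_1(P_{-1})$ is large for at least a fraction $(1-3/L)^{n-1}$ of all $P_{-1}$.

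By anonymity the same holds for every voter. So all $n$ option sets are large at $(1-o(1))d^n$ profiles. But Lemma 7 with $z=\sigma$ bounds the number of these profiles by
$$\frac{nd^n}{L^{16}}+m(13L^{17})^n=o(d^n).$$
This contradiction proves Statement (ii). ∎
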